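\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,xspace}
\usepackage{hyperref}

\newcommand{\algname}{\texttt{CAFe}\xspace}
\newcommand{\sqn}[1]{\left\lVert#1\right\rVert^2}
\newcommand{\ev}[1]{\left\langle#1\right\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Corollary]{corollary}
\declaretheorem[name=Definition]{definition}
\declaretheorem[name=Assumption]{assumption}

\title{A Short Convergence Proof for Communication Compression\\ without Control Variates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Biased compression lowers the upload cost of distributed learning, but it is usually paired with a control variate for every client.
Compressed Aggregate Feedback (\algname), due to Ortega, Huang, Li and Jafarkhani, uses the previous aggregated update instead.
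Its non-convex convergence theorem was proved with three lemmas and a Lyapunov function that tracks the compression error.
We give a direct proof with the same assumptions, the same range of learning rates and the same constant.
We expand the inequality that defines the compressor, bound its two inner products by differences of function values, and sum.
No auxiliary lemma or Lyapunov function is needed.
The argument also yields the companion theorem for Distributed Compressed Gradient Descent (DCGD).
\end{abstract}

\noindent\textbf{Index Terms---} Distributed Learning, Non-Convex Optimization, Biased Compression, Aggregate Feedback.

\section{Introduction}\label{sec:intro}
A distributed learning system consists of a server and $N$ clients that together minimize
\begin{equation}\label{eq:loss}
    f(x)=\frac1N\sum_{n=1}^N f_n(x),\qquad x\in\R^d,
\end{equation}
where $f_n$ is the differentiable, possibly non-convex, loss of client $n$.
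To save bandwidth, the clients compress what they upload.
Biased compressors can make gradient descent diverge~\cite{biased}, and the usual remedy, error feedback, stores a vector for each client between rounds.

Ortega, Huang, Li and Jafarkhani~\cite{cafe} introduced \algname to avoid this storage.
Every client compresses its update relative to one shared predictor, the last step taken by the server.
Their main theorem~\cite[Theorem~2]{cafe} bounds the average squared gradient norm over $K$ rounds by $O(1/K)$.
At a common admissible learning rate, the bound is $1-\omega$ times their bound for DCGD, where $\omega$ is the compression parameter.
The difficulty is that the predictor carries the compression errors of earlier rounds, and the original proof follows these errors from one round to the next.

In this paper, we show that the errors need not be followed.
Whatever errors it contains, the predictor is exactly $x^k-x^{k-1}$, and the new step is exactly $x^{k+1}-x^k$.
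The smoothness inequality at $x^k$, used once backward and once forward, therefore turns their inner products with $\nabla f(x^k)$ into differences of values of $f$.
These differences telescope, and the theorem follows in a few lines.

\section{Related Work}\label{sec:related}
Convergence rates for error feedback were obtained in~\cite{stich,karimireddy}, and for distributed biased compression in~\cite{biased}.
EF21~\cite{ef21} agrees with \algname when there is one client.
Its analysis combines a descent inequality with a recursion for the compression error.
The proof in~\cite{cafe} has this structure too, and the extended version~\cite{cafes} keeps the same Lyapunov function.
We know of no other proof of the theorem.
In~\cite{tight1,tight2}, optimal Lyapunov functions are found for classical error feedback and EF21, but for strongly convex losses and with per-client state.

Two of our steps have precedents in the study of inertial methods.
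For the heavy-ball method,~\cite[proof of Theorem~1]{heavyball} uses convexity to bound $\ev{\nabla f(x^k),x^k-x^{k-1}}$ from below by $f(x^k)-f(x^{k-1})$, and then telescopes.
We need a bound from above, which smoothness provides without convexity.
Our last step handles a boundary term $F_m-\omega F_{m-1}$ using only that the sequence $(F_m)$ is non-negative, and a similar device appears in~\cite{alvarez}.
Finally, scalar multiples of past directions, as in our Theorem~\ref{thm:scaled}, serve as client-specific predictors in~\cite{projfl}.

\section{\algname{} overview}\label{sec:method}
We recall the setting of~\cite{cafe}, starting with the compressor.
\begin{definition}
A possibly random map $\cC:\R^d\to\R^d$ is a compression operator with parameter $\omega\in[0,1)$ if
\begin{equation}\label{eq:compression}
    \E\sqn{\cC(v)-v}\le\omega\sqn{v}\qquad\text{for all }v\in\R^d.
\end{equation}
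\end{definition}
For instance, keeping the $r$ coordinates of largest magnitude gives $\omega=1-r/d$.
As usual, each call to $\cC$ satisfies~\eqref{eq:compression} conditionally on the earlier rounds.
Calls within a round may be dependent.

Fix a learning rate $\gamma>0$ and a model $x^0$, and set $\Delta_s^{-1}=0$.
In round $k=0,1,2,\dots$, \algname with Distributed Gradient Descent (\algname{} + DGD) computes
\begin{equation}\label{eq:cafe}
    v_n^k=-\gamma\nabla f_n(x^k)-\Delta_s^{k-1},\qquad
    \Delta_s^k=\Delta_s^{k-1}+\frac1N\sum_{n=1}^N\cC(v_n^k),\qquad
    x^{k+1}=x^k+\Delta_s^k.
\end{equation}
Client $n$ uploads $\cC(v_n^k)$, and the server forms the aggregate $\Delta_s^k$.
Replacing the predictor $\Delta_s^{k-1}$ by $0$ in both places gives DCGD.

\section{Analysis}\label{sec:analysis}
Our two assumptions are those of~\cite{cafe}.
\begin{assumption}\label{as:smooth}
We have $f\ge f^\star$ for some $f^\star\in\R$, and $\nabla f$ is $L$-Lipschitz. In particular, for all $x,y\in\R^d$,
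\begin{equation}\label{eq:smooth}
    f(y)\le f(x)+\ev{\nabla f(x),y-x}+\frac L2\sqn{y-x}.
\end{equation}
\end{assumption}
\begin{assumption}\label{as:dissimilarity}
For some $B^2\ge1$ and all $x\in\R^d$,
\begin{equation}\label{eq:dissimilarity}
    \frac1N\sum_{n=1}^N\sqn{\nabla f_n(x)}\le B^2\sqn{\nabla f(x)}.
\end{equation}
\end{assumption}

Write $F_0=f(x^0)-f^\star$.
The first statement below is the main theorem of~\cite{cafe}.
Complete proofs are in Appendix~\ref{app:proofs}.
\begin{restatable}{theorem}{thmMain}\label{thm:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:dissimilarity} hold, with $\omega B^2<1$ and $0<\gamma\le\frac{1-\omega}{L(1+\omega)}$.
For every $K\ge1$, the iterates of \algname{} + DGD satisfy
\[
    \frac1K\sum_{k=0}^{K-1}\E\sqn{\nabla f(x^k)}\le\frac{2F_0(1-\omega)}{\gamma K(1-\omega B^2)}.
\]
\end{restatable}
Substituting the largest learning rate gives the tuned bound of~\cite{cafe}.
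\begin{corollary}
In Theorem~\ref{thm:main}, the choice $\gamma=\frac{1-\omega}{L(1+\omega)}$ yields the bound $\frac{2LF_0(1+\omega)}{K(1-\omega B^2)}$.
\end{corollary}

The same proof applies when the predictor is scaled, so DCGD needs no separate analysis.
\begin{restatable}{theorem}{thmScaled}\label{thm:scaled}
Let $\beta\in[0,1]$, and replace both occurrences of $\Delta_s^{k-1}$ in~\eqref{eq:cafe} by $\beta\Delta_s^{k-1}$.
Let Assumptions~\ref{as:smooth} and~\ref{as:dissimilarity} hold, with $\omega B^2<1$ and $0<\gamma\le\frac{1-\omega\beta^2}{L(1+\omega\beta)}$.
For every $K\ge1$,
\[
    \frac1K\sum_{k=0}^{K-1}\E\sqn{\nabla f(x^k)}\le\frac{2F_0(1-\omega\beta)}{\gamma K(1-\omega B^2)}.
\]
\end{restatable}
The case $\beta=0$ is the DCGD bound~\cite[Theorem~1]{cafe}, over its full range $\gamma\le1/L$.

Let us compare the two proofs of Theorem~\ref{thm:main}.
The proof in~\cite{cafe} first rewrites~\eqref{eq:smooth} in terms of the compression error.
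One lemma moves an inner product from $\nabla f(x^{k+1})$ to $\nabla f(x^k)$.
A second lemma uses it, with a variance decomposition, to derive a recursion for the error.
A Lyapunov function with weight $\gamma/(2(1-\omega))$ then joins this recursion to the descent inequality.
Unrolling leaves a term in $\sqn{\nabla f(x^K)}$, which takes a third lemma and a second check on the learning rate to remove.

The saving comes from not taking the first of these lemmas.
Its inequality is the sum of the forward and backward instances of~\eqref{eq:smooth} for one pair of iterates.
Adding them cancels the function values and leaves gradients at two different points.
We keep the function values, so our inequality for round $k$ involves the gradient at $x^k$ only.
It can be summed as it stands: there is no weight to choose and no final gradient to remove.
The learning rate condition is used once, in the form $\omega(1+\gamma L)\le1-\gamma L$, to compare the coefficients of two consecutive squared steps.

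The first round also needs no special treatment.
The proof in~\cite{cafe} takes its compression error to be zero, which calls for a small repair if that round is compressed as in~\eqref{eq:cafe}.
Our proof covers a compressed or an uncompressed first round alike, since in the latter case the left side of~\eqref{eq:start} below vanishes at $k=0$.

\section{Conclusion}\label{sec:conclusion}
The convergence theorem for \algname follows from the compression inequality, two uses of smoothness at the current iterate, and one telescoping sum.
Nothing is lost in the assumptions, the learning rate or the constant.
The same argument covers DCGD and all scaled predictors between the two methods.

\appendix
\section{Proofs}\label{app:proofs}
Put $x^{-1}=x^0$, so that $\Delta_s^k=x^{k+1}-x^k$ for all $k\ge-1$, and write
\[
    F_k=\E f(x^k)-f^\star\ge0,\qquad
    G_k=\E\sqn{\nabla f(x^k)},\qquad
    D_k=\E\sqn{\Delta_s^k}.
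\]
Then $F_{-1}=F_0$ and $D_{-1}=0$.
These expectations are finite: by the assumptions, all gradients grow at most linearly and $f$ at most quadratically, and~\eqref{eq:compression} then shows inductively that each iterate is square-integrable.

\thmMain*
\begin{proof}
By~\eqref{eq:cafe}, the vector $\Delta_s^k+\gamma\nabla f(x^k)$ is the average of the vectors $\cC(v_n^k)-v_n^k$.
Jensen's inequality and~\eqref{eq:compression} give
\begin{equation}\label{eq:start}
    \E\sqn{\Delta_s^k+\gamma\nabla f(x^k)}
    \le\frac{\omega}{N}\sum_{n=1}^N\E\sqn{\Delta_s^{k-1}+\gamma\nabla f_n(x^k)}.
\end{equation}
Expanding the squares and using~\eqref{eq:loss} and~\eqref{eq:dissimilarity},
\begin{equation}\label{eq:expanded}
    D_k+2\gamma\,\E\ev{\nabla f(x^k),\Delta_s^k}+\gamma^2G_k
    \le\omega\Big(D_{k-1}+2\gamma\,\E\ev{\nabla f(x^k),\Delta_s^{k-1}}+\gamma^2B^2G_k\Big).
\end{equation}
Inequality~\eqref{eq:smooth} at $x=x^k$, with $y=x^{k+1}$ and with $y=x^{k-1}$, bounds the two inner products:
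\begin{equation}\label{eq:two}
    \E\ev{\nabla f(x^k),\Delta_s^k}\ge F_{k+1}-F_k-\tfrac L2D_k,\qquad
    \E\ev{\nabla f(x^k),\Delta_s^{k-1}}\le F_k-F_{k-1}+\tfrac L2D_{k-1}.
\end{equation}
Hence
\[
    \gamma^2(1-\omega B^2)G_k
    \le2\gamma\big[F_k-F_{k+1}+\omega(F_k-F_{k-1})\big]
    +\omega(1+\gamma L)D_{k-1}-(1-\gamma L)D_k.
\]
Sum over $k=0,\dots,m-1$, for any $m\ge K$.
The condition on $\gamma$ says that $\omega(1+\gamma L)\le1-\gamma L$, and $D_{-1}=0$, so the $D$ terms add up to at most zero.
The bracket telescopes to $(1-\omega)F_0+\omega F_{m-1}-F_m$.
Dividing by $2\gamma$ and dropping the terms $G_k$ with $k\ge K$, we get
\begin{equation}\label{eq:end}
    \frac{\gamma(1-\omega B^2)}{2}\sum_{k=0}^{K-1}G_k-(1-\omega)F_0
    \;\le\;\omega F_{m-1}-F_m\;\le\;F_{m-1}-F_m
    \qquad\text{for all }m\ge K.
\end{equation}
The left side does not depend on $m$, and the non-negative sequence $(F_m)$ cannot fall by a fixed positive amount forever.
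So the left side is at most zero, which is the claim.
\end{proof}

\thmScaled*
\begin{proof}
Inequality~\eqref{eq:start} now holds with $\beta\Delta_s^{k-1}$ on the right.
Expanding as in~\eqref{eq:expanded} and applying~\eqref{eq:two},
\[
    \gamma^2(1-\omega B^2)G_k
    \le2\gamma\big[F_k-F_{k+1}+\omega\beta(F_k-F_{k-1})\big]
    +\omega\beta(\beta+\gamma L)D_{k-1}-(1-\gamma L)D_k.
\]
The condition on $\gamma$ says that $\omega\beta(\beta+\gamma L)\le1-\gamma L$.
Summing therefore gives~\eqref{eq:end} with $(1-\omega\beta)F_0$ and $\omega\beta F_{m-1}$ in place of $(1-\omega)F_0$ and $\omega F_{m-1}$.
As before, its left side is at most zero.
\end{proof}

\end{document}
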